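# Ex-Post Proportionality in Markov Temporal Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov temporal election, each collective decision changes the alternatives available later. Existing proportionality guarantees for this model concern expected utility, and a policy that satisfies them can leave half of the electorate with nothing. We determine, up to constant factors, how much proportionality can be guaranteed on the trajectory that actually occurs, for approval utilities and known transitions.

The answer depends on the horizon $H$ and on a bound $1\le D\le H$ on the *recovery time*, the most that one voter can lose by being in a worse state. With deterministic transitions, the optimal worst-case additive error is $\Theta(D)$ for extended justified representation (EJR) and $\Theta(\sqrt{DH})$ for the Core. With stochastic transitions, the optimal expected errors are $\Theta(\sqrt{DH})$ and $\Theta(D^{1/3}H^{2/3})$. The upper bounds hold for any number of voters and states.

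For deterministic transitions, we also determine both errors on every individual transition graph, again up to constant factors. The Core error is governed by a combinatorial parameter that we call the graph's *integrity*, and a shifted Nash-welfare rule attains it.

## 1 Introduction

Temporal voting asks that a sequence of decisions represent every sufficiently large group of voters. When the alternatives of each round are fixed in advance, the guarantees concern the sequence that is selected. Some sequence always satisfies EJR (Chandak et al., 2026), and some sequence is within two approvals of the utility-scaled Core (Fain et al., 2018).

Anonymous (2027) introduced *Markov temporal elections*, in which the selected alternative also determines the distribution of the next state. They show that Nash-optimal policies lie in the fractional Core and, suitably completed, satisfy a related condition at every state. These guarantees concern expected utilities. An election, however, is run once. Suppose that two parties favor different programs and that changing programs wastes one round. Every policy in the fractional Core then tosses a coin and serves the winner forever (Example 2.1).

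We therefore ask: *when decisions change future opportunities, how proportional can the realized decisions be?* We keep the original population shares and measure the additive error, in approvals, by which a trajectory misses EJR or the Core.

**Contributions.** Our main result (Theorem 2.4) gives the optimal expected error over approval elections with known transitions, horizon $H$, and recovery time at most $D$, where $1\le D\le H$.

| | Deterministic transitions | Stochastic transitions |
|---|---|---|
| EJR | $\Theta(D)$ | $\Theta(\sqrt{DH})$ |
| Core | $\Theta(\sqrt{DH})$ | $\Theta(D^{1/3}H^{2/3})$ |

*EJR survives action dependence (Section 3).* Every deterministic election has an outcome with EJR error at most $4(D+1)$, however long the horizon. This is optimal up to a constant factor on every transition graph. The proof divides time among groups so that each group pays for a bounded number of switches, although it may be interrupted many times.

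*The Core on every transition graph (Section 4).* The best Core guarantee on a deterministic transition graph $G$ is $\Theta(\iota(G))$, where the integrity $\iota(G)$ measures how cheaply two paths can be cut into exchangeable pieces. A shifted Nash-welfare rule attains it. In particular, two states and a one-round switching delay already force Core error $\Omega(\sqrt H)$, while the EJR error stays bounded.

*Chance changes the exponent (Section 5).* With stochastic transitions, a policy that periodically rejoins the Nash optimum has Core error $O(D^{1/3}H^{2/3})$. No adaptive policy does better in the worst case. The lower bound holds with overwhelming probability when $H/D$ is large.

**Related work.**

*Temporal voting.* Perpetual voting (Lackner, 2020) and temporal voting (Chandak et al., 2026; Phillips et al., 2026; Teh, 2026) give guarantees for realized sequences when decisions do not affect later alternatives. Elkind et al. (2024) survey constraints across rounds. Masařík et al. (2024) and Chingoma et al. (2024) study feasibility constraints using axioms adapted to those constraints. We keep the population-share benchmark and quantify the loss. For decision processes, the Core guarantees of Blair & Larson (2026) and Anonymous (2027) hold in expectation.

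*Additive approximations of the Core.* Our Core error follows Fain et al. (2018), who analyze local optima of shifted Nash welfare under matroid and matching constraints. The upper bound in Section 4 adapts their argument. Its worst-case form $O(\sqrt{DH})$ can also be obtained from their matroid analysis by grouping rounds into blocks. The main new part of that section is the matching lower bound on every graph.

*Division with unequal entitlements.* Crew et al. (2020) divide a cake proportionally among $m$ agents using $3m-4$ cuts. A bound on the total number of cuts does not suffice here, because every group must bear a bounded cost. Nor can each group's number of pieces be bounded (Segal-Halevi, 2019). Our Lemma 3.2 avoids both obstacles. It borrows from Crew et al. the idea of letting one agent enter both recursive subproblems.

## 2 Ex-post errors and recovery time

We use the model of Anonymous (2027). There are voters $N=[n]$, rounds $h\in[H]$, and finite layers of states $\mathcal S_1,\dots,\mathcal S_{H+1}$. The first state is drawn from a given distribution. At $s\in\mathcal S_h$, an alternative $c$ is selected from a finite nonempty set. Voter $i$ receives $a_{i,h}(s,c)\in\{0,1\}$, and the next state is drawn from $P_h(\cdot\mid s,c)$. We assume that every state is reachable under some policy and that $\mathcal S_{H+1}$ is a single state.

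Policies may randomize, depend on the history, and use full knowledge of the election. Voter $i$'s *realized utility* is $X_i=\sum_h a_{i,h}(s_h,c_h)$, and $U_i(\sigma)=\mathbb E_\sigma X_i$. A nonempty coalition $S$ has share $\alpha(S)=|S|/n$ and *agreement*
$$\kappa(S)=\max_\sigma\ \mathbb E_\sigma\sum_h\min_{i\in S}a_{i,h}(s_h,c_h).$$
Write $t^+=\max\{t,0\}$. The *Core error* and *EJR error* of a utility vector $x$ are
$$\operatorname{core}(x)=\max_{S,\sigma}\Big(\min_{i\in S}\big(\alpha(S)U_i(\sigma)-x_i\big)\Big)^+,\qquad \operatorname{ejr}(x)=\max_S\Big(\alpha(S)\kappa(S)-\max_{i\in S}x_i\Big)^+ .$$

Clearly $\operatorname{ejr}\le\operatorname{core}$. A policy $\pi$ is in the fractional Core exactly when $\operatorname{core}(U(\pi))=0$. With one state per round, $\operatorname{ejr}(X)<1$ is the temporal EJR of Chandak et al. (2026). We study $\operatorname{core}(X)$ and $\operatorname{ejr}(X)$, so a coalition may form after seeing the trajectory.

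**Example 2.1.** There are two voters and two tracks, and round 1 selects a track. Voter $j$ approves selecting track $j$ and remaining on it. Nobody approves a change of track. Each voter claims $H/2$, so a policy in the fractional Core never changes track. One voter receives nothing, and $\operatorname{ejr}(X)=H/2$. A single change in the middle instead gives each voter at least $H/2-1$.

If the first choice in this example were irreversible, every outcome would have error $H/2$. The following parameter measures irreversibility. It is a finite-horizon version of the value span used in reinforcement learning (Bartlett & Tewari, 2009).

**Definition 2.2 (Recovery time).** For a reward $r$ with values in $[0,1]$ on state-alternative pairs, let $y^r(h,s)$ be the maximum expected total reward from $s\in\mathcal S_h$. The *recovery time* is the supremum of $y^r(h,s')-y^r(h,s)$ over all $r$, $h$, and $s,s'\in\mathcal S_h$.

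The recovery time is at most $H$ and does not depend on the approvals. Since $r$ may vanish outside an interval of rounds, it also bounds differences between optimal values over any interval.

An election is *deterministic* if its first state and all transitions are deterministic. An *outcome* is then a feasible sequence of alternatives. The *transition graph* has an arc $s\to s'$ whenever some alternative leads from $s$ to $s'$. A *path* runs from the first layer to the last. An *election on $G$* is any deterministic election with transition graph $G$, with any number of voters and of alternatives per arc.

**Lemma 2.3.** *In a deterministic election, the recovery time is the least integer $k\ge0$ such that, for all $h$, every state of layer $h$ reaches every state of layer $\min\{h+k,H+1\}$.*

See Appendix A for the proof. We can now state the main result.

**Theorem 2.4.** *Let $1\le D\le H$ be integers. Over approval elections with horizon $H$ and recovery time at most $D$, the worst case of the least expected error achievable by a policy is:*

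1. *$\Theta(D)$ for EJR and $\Theta(\sqrt{DH})$ for the Core, if the elections are deterministic;*
2. *$\Theta(\sqrt{DH})$ for EJR and $\Theta(D^{1/3}H^{2/3})$ for the Core, in general.*

*All implied constants are absolute.*

Part 1 is Corollary 4.3. Part 2 follows from Theorems 5.1–5.3. When $H<40000D$, the Core lower bound in part 2 follows from part 1, because the two rates then differ by a constant factor.

## 3 EJR under deterministic transitions

**Theorem 3.1.** *Let $G$ be a transition graph with recovery time $D\ge 0$. Every election on $G$ has an outcome with EJR error at most $4(D+1)$. Some election on $G$ has EJR error at least $(D+1)/8$ in every outcome.*

The difficulty is that a large group may be interrupted by many small groups, and it cannot afford to lose $D$ rounds at each interruption. We arrange for the interrupting group to pay.

A *painting* is a finite sequence of colored intervals, called *strokes*. A point takes the color of the last stroke containing it.

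**Lemma 3.2 (Two strokes per color).** *Let $\nu_1,\dots,\nu_m$ be finite nonatomic measures on $[0,H]$, and let $\alpha_j\ge0$ satisfy $\sum_j\alpha_j\le1$. There is a painting with at most two strokes of each color in which the set $A_j$ of points colored $j$ satisfies $\nu_j(A_j)\ge\alpha_j\nu_j([0,H])$ for every $j$.*

*Proof sketch of Theorem 3.1.* A greedy selection reduces EJR to serving disjoint groups. Each group's best path defines a measure on time, and we apply Lemma 3.2 to these measures. The first and last $D$ rounds of each stroke are reserved for changing paths. Each group pays only for its own two strokes. See Appendix B for both proofs.

## 4 The Core under deterministic transitions

The Core also protects coalitions whose members want different things. Its error depends on how often paths can be exchanged over the whole horizon.

Fix paths $\gamma^+$ and $\gamma^-$. A pair of layers $a\le b$ is a *bridge* from $\gamma^+$ to $\gamma^-$ if $\gamma^+(a)$ reaches $\gamma^-(b)$. Its length is $b-a$. A *crossing* is a pair that is a bridge in both directions. Decreasing $a$ or increasing $b$ preserves both properties.

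**Definition 4.1 (Integrity).** A *decomposition* of two paths is a sequence
$$1=b_0\le a_1\le b_1\le\dots\le a_m\le b_m\le a_{m+1}=H+1$$
in which $(a_t,b_t)$ is a crossing for each $t\in[m]$. Its *blocks* are the intervals of rounds $[b_t,a_{t+1})$ for $0\le t\le m$. Its *cost* is the total length of the crossings plus the length of the longest block. The *integrity* $\iota(G)$ is the maximum, over pairs of paths, of the least cost of a decomposition.

The name follows the integrity of an undirected graph, which adds the number of deleted vertices to the size of the largest remaining component (Barefoot et al., 1987). We have $1\le\iota(G)\le H$, and $\iota(G)=1$ in classical temporal voting.

**Theorem 4.2.** *Let $G$ be any transition graph.*

*(i) Let $k\ge\iota(G)$ be an integer. In every election on $G$, an outcome maximizing $\sum_i\ln(X_i+2k)$ has Core error at most $4k$. Given $k$, an outcome with Core error at most $4k+1$ can be computed in polynomial time.*

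*(ii) Some election on $G$ has Core error at least $\iota(G)/1920$ in every outcome.*

Thus, with $k=\iota(G)$, shifted Nash welfare gives the best possible guarantee on every graph, up to a universal factor.

*Proof sketch.* For (i), we compare the outcome with its hybrids along the blocks of a decomposition. For (ii), we take two paths attaining $\iota(G)$. Sixteen large parties are equally happy on either path but lose utility at each switch. Small groups of allies each care about one path during one window. If the outcome switches often, the poorest party blocks alone. Otherwise, many allies receive nothing and lend their population share to that party. See Appendix C.

**Corollary 4.3.** *Let $1\le D\le H$ be integers. Every deterministic election with recovery time at most $D$ has an outcome with EJR error at most $4(D+1)$. It also has an outcome, computable in polynomial time, with Core error at most $8\sqrt{DH}+5$. There are such elections in which every outcome has EJR error at least $D/8$, and others in which every outcome has Core error at least $\sqrt{DH}/7680$.*

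## 5 Stochastic transitions

Throughout this section, $1\le D\le H$ are integers. Chance makes some error unavoidable even for one voter. For EJR, this is the only loss up to a constant factor.

**Theorem 5.1.** *Every election with recovery time at most $D$ has a policy with $\mathbb E\operatorname{ejr}(X)\le10\sqrt{DH}$. Some such election with one voter has $\mathbb E\operatorname{ejr}(X)\ge\sqrt{DH}/8$ under every policy.*

For the Core, the voters who turn out to be unlucky can form a coalition.

**Theorem 5.2.** *Every election with recovery time at most $D$ has a policy with $\mathbb E\operatorname{core}(X)\le6D^{1/3}H^{2/3}$. For each $\delta\in(0,1)$, the same policy satisfies $\operatorname{core}(X)\le7D^{1/3}H^{2/3}\sqrt{\ln(3/\delta)}$ with probability at least $1-\delta$.*

*Proof sketch.* We split time into blocks of length $\ell$. By the minimax theorem, from any state we can match every voter's expected Nash utility in the next block up to $D$. The blocks cost $O(DH/\ell)$ in total. The random fluctuations contribute $O(\sqrt{\ell H})$. No union bound over voters is needed, because a coalition of exceptionally unlucky voters is small and so has a small claim. See Appendix D.2.

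**Theorem 5.3.** *If $H\ge40000D$, there is an election with recovery time at most $D$ in which every policy satisfies*
$$\Pr\Big[\operatorname{core}(X)\ge \frac{D^{1/3}H^{2/3}}{2\cdot10^5}\Big]\ge1-\exp\Big(-\frac{(H/D)^{2/3}}{100}\Big).$$

*Proof sketch.* An early phase can distribute utility almost arbitrarily. This gives coalitions enough deviations to force nearly equal final utilities and almost no wasted rounds. In a late phase, each of $M\approx(H/D)^{2/3}$ epochs randomly favors half of a voter population. Overriding a constant fraction of these draws wastes $\Omega(DM)$ rounds. Accepting them leaves fluctuations of order $H/\sqrt M$, which the early phase could not anticipate. See Appendix D.3.

## 6 Conclusion and future work

We determined the optimal worst-case ex-post errors of EJR and the Core in Markov temporal elections, up to constant factors. Action dependence separates the two notions even when every decision can be reversed in one round, and chance increases both errors. For deterministic dynamics, recovery time and integrity give the answer on every graph.

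Several questions remain. Our EJR rules select groups by exhaustive search, and we do not know whether error $O(D)$ can be achieved in polynomial time. The stochastic bounds are tight in the worst case over transition kernels, but we have no characterization for each kernel. The Core lower bounds use electorates that grow with the horizon, exponentially in $(H/D)^{2/3}$ for Theorem 5.3. Finally, all our policies know the transitions and approvals in advance.

## A Omitted proofs for Section 2

*Proof of Lemma 2.3.* Let $k$ be the stated integer. From $s$, we can join an optimal continuation of $s'$ within $k$ rounds. Hence the recovery time is at most $k$.

If $k\ge1$, minimality gives $h$, $s\in\mathcal S_h$, and $t\in\mathcal S_{h+k-1}$ such that $s$ does not reach $t$. Here $h+k-1\le H$, because every state reaches the terminal state. Take an outcome passing through $t$, and give reward 1 to its state-alternative pairs in rounds $h,\dots,h+k-1$ only. Its state in layer $h$ has value $k$. The state $s$ reaches none of the rewarded states and has value 0. ∎

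## B Omitted proofs for Section 3

### B.1 Proof of Lemma 3.2

We prove a stronger claim by induction on the number of colors: if at most two colors are *marked*, we can also require that each marked color have at most one stroke.

One color needs one stroke. Colors with zero demand or zero measure can be deleted. We may therefore assume that all demands are positive, all measures are probability measures, and exactly two colors $p,q$ are marked.

**Separating the marked colors.** Let $\theta=\alpha_q/(\alpha_p+\alpha_q)$. We first find a set $Y$, which is an interval or the complement of an interval, with $\nu_q(Y)=\theta$ and $\nu_p(Y)\le\theta$. This is a known fact (Stromquist & Woodall, 1985; Crew et al., 2020), and the proof is short.

Let $F$ be the distribution function of $\nu_q$. For $t\in(0,1)$, put $Y_t=\{y:(F(y)-t)\bmod1<\theta\}$. Each $Y_t$ has the required form and satisfies $\nu_q(Y_t)=\theta$. The average of $\nu_p(Y_t)$ over $t$ is $\theta$, so some $t$ works.

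Let $Y'$ be the complement of $Y$. Give each color $j$ a pair of demands $(b_j,b'_j)$ for $Y$ and $Y'$. Color $q$ gets $(\alpha_p+\alpha_q,0)$, color $p$ gets $(0,\alpha_p+\alpha_q)$, and every other color gets $(\alpha_j,\alpha_j)$. Then
$$\sum_jb_j\le1,\qquad\sum_jb'_j\le1,\qquad b_j\nu_j(Y)+b'_j\nu_j(Y')\ge\alpha_j\quad\text{for all }j.\tag{1}$$

**Removing shared colors.** Call a color *shared* if both of its demands are positive. Suppose $i$ and $j$ are shared, with $t:=\nu_i(Y)\ge\nu_j(Y)$. Add $\lambda(1-t,-t)$ to the pair of $i$ and subtract it from the pair of $j$. In the last inequality of (1), the left side is unchanged for $i$ and increases by $\lambda(t-\nu_j(Y))$ for $j$.

Increase $\lambda$ from zero until $b'_i$ or $b_j$ vanishes. This preserves (1) and reduces the number of shared colors. After repeating this step, at most one color $r$ is shared.

**Recursion.** Apply induction to the measures restricted to $Y$, using the colors with $b_j>0$ and marking $q$ and $r$. Do the same on $Y'$ with the demands $b'_j$, marking $p$ and $r$. If no color is shared, mark only $q$ and $p$, respectively. The first subproblem omits $p$ and the second omits $q$, so both are smaller.

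One of $Y,Y'$ is an interval $I$. First apply the painting for the other set. Then apply the painting for $I$, with every stroke intersected with $I$. Each color retains what it obtained in each subproblem, so (1) gives its demand. Colors $p$ and $q$ use at most one stroke each, and $r$ uses at most one in each subproblem. Every other color occurs in only one subproblem. ∎

### B.2 From groups to strokes

This construction applies to stochastic elections as well. It begins with the greedy cohesive selection of Peters et al. (2021). Among the voters not yet selected, repeatedly select a nonempty set maximizing $\alpha(S)\kappa(S)$. This gives a partition $S_1,\dots,S_m$ of $N$.

For any coalition $S$, the first $S_j$ that meets $S$ satisfies $\alpha(S_j)\kappa(S_j)\ge\alpha(S)\kappa(S)$, because $S$ was still available when $S_j$ was selected. Hence
$$\operatorname{ejr}(x)\le\max_j\max_{i\in S_j}\big(\alpha(S_j)\kappa(S_j)-x_i\big)^+.\tag{2}$$

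Let $\sigma_j$ be a deterministic policy attaining $\kappa(S_j)$. Define $\nu_j$ to have constant density on $(h-1,h)$, equal to the probability that all members of $S_j$ approve the choice of $\sigma_j$ in round $h$. This density is at most 1, and the total mass is $\kappa(S_j)$.

For a stroke $J$, let $J^\circ$ be the set of rounds $h$ with $(h-1,h)\subseteq J$. At most two other rounds have unit intervals that meet $J$.

### B.3 Proof of Theorem 3.1

**Upper bound.** Apply Lemma 3.2 with $\alpha_j=\alpha(S_j)$ and process the strokes in order. For a stroke $J$ of color $j$, erase the colors of all rounds in $J^\circ$. Then give color $j$ to all of them except the first $D$ and the last $D$.

Consider consecutive colored rounds $h<h'$ with different colors, last processed by strokes $J$ and $J'$. If $J'$ is the later stroke, then $J'^\circ$ contains the $D$ rounds before $h'$ but does not contain $h$. The other case is symmetric. So at least $D$ uncolored rounds lie between $h$ and $h'$.

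By Lemma 2.3, there is therefore an outcome that agrees with $\sigma_j$ in every round of color $j$. Between consecutive colored rounds of the same color, it simply continues to follow $\sigma_j$.

Suppose $(h-1,h)$ contains a point of $A_j$, whose last stroke is $J$. No later stroke processes round $h$. So $h$ has color $j$ unless it is one of at most $2D+2$ rounds at the ends of $J$. There are at most two strokes of color $j$, so each member of $S_j$ receives at least $\alpha(S_j)\kappa(S_j)-4(D+1)$. Now apply (2).

**Lower bound.** Two voters who approve only one alternative each, distinct and both in round 1, force error $1/2$. This suffices for $D\le3$.

Otherwise, take $h,s,t$ from Appendix A, with $k=D$. Voter 1 approves the choices of an outcome through $s$ in the first $\lfloor D/2\rfloor$ rounds of $[h,h+D-1]$. Voter 2 approves those of an outcome through $t$ in the last $\lfloor D/2\rfloor$ rounds of that interval. An outcome giving both voters positive utility would show that $s$ reaches $t$. Hence one voter receives 0, and the error is at least $\lfloor D/2\rfloor/2\ge(D+1)/8$. ∎

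## C Omitted proofs for Section 4

### C.1 Proof of Theorem 4.2(i)

Let $\pi$ be an outcome with utilities $x$, and let $\Phi=\sum_i\ln(x_i+2k)$. A *move* replaces at most $k$ consecutive alternatives of $\pi$ by another sequence with the same end states. Suppose it removes utility $y_i$ and inserts utility $z_i$, both in $[0,k]$. Then $\Phi$ increases by at least
$$\sum_i\Big(\frac{z_i}{x_i-y_i+z_i+2k}-\frac{y_i}{x_i-y_i+2k}\Big)\ \ge\ \sum_i\Big(\frac{z_i}{x_i+3k}-\frac{y_i}{x_i+k}\Big).$$
Call the right side the move's *score*. Suppose that every score is at most $\eta n/H$, where $\eta\ge0$.

Fix another outcome $\sigma$ and a decomposition of the two paths of cost at most $k$. Put $a_0=1$ and $b_{m+1}=H+1$. For each nonempty block $[b_t,a_{t+1})$, consider the following move on $[a_t,b_{t+1})$: cross to $\sigma$, follow it through the block, and cross back. This move has length at most $k$, and there are at most $H$ such moves.

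Each block round belongs to one move, and each crossing round belongs to at most two. Thus the moves together remove at most $x_i+k$ from voter $i$, and they insert at least $(U_i(\sigma)-k)^+$. Summing their scores gives
$$\sum_i\frac{(U_i(\sigma)-k)^+}{x_i+3k}\le(1+\eta)n .$$
By convexity, this also holds for randomized $\sigma$. Every coalition $S$ therefore has a member with
$$\alpha(S)(U_i(\sigma)-k)^+\le(1+\eta)(x_i+3k).$$

At a maximizer of $\Phi$, we may take $\eta=0$, which gives error at most $4k$. For $\eta=1/H$, dividing the left side by $1+\eta$ reduces it by at most 1, which gives error at most $4k+1$.

To reach $\eta=1/H$, apply moves of score greater than $n/H^2$ while any exist. For each interval of rounds, a best move is found by a longest-path computation. The values of $\Phi$ lie in an interval of length $n\ln(1+H)$, so at most $H^2\ln(1+H)$ moves occur. ∎

### C.2 Proof of Theorem 4.2(ii)

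Write $\iota=\iota(G)$, and let $\gamma^+,\gamma^-$ attain it. If $\iota<4$, the two-voter election with error $1/2$ suffices. Assume $\iota\ge4$.

**Step 1: making switches costly.** The cheap bridges in the two directions may lie in different places. We choose approvals that make a switch costly wherever there is no short crossing.

Let $f_+(h)$ be the least length of a bridge $(a,b)$ from $\gamma^+$ to $\gamma^-$ with $a\le h\le b$. Define $f_-$ symmetrically, and put $g=f_++f_-$. Both $f_+$ and $f_-$ vanish at layers $1$ and $H+1$. They change by at most 1 between consecutive layers, since bridges can be extended. Joining two shortest bridges shows that layer $h$ lies in a crossing of length at most $g(h)$.

Let $\varphi(h)$ be $(f_+(h)-f_-(h))/4$ rounded toward zero. Its increments lie in $\{-1,0,1\}$. Define
$$w^+(h)=\mathbf 1[\varphi(h+1)\ge\varphi(h)],\qquad w^-(h)=\mathbf 1[\varphi(h+1)\le\varphi(h)],\qquad W^\pm(h)=\sum_{t<h}w^\pm(t).$$
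Then $w^++w^-\ge1$ and $W^+-W^-=\varphi$. In particular, $T:=W^+(H+1)=W^-(H+1)\ge H/2$.

The *price* of a bridge $(a,b)$ from $\gamma^+$ to $\gamma^-$ is the integer $\rho=W^-(b)-W^+(a)$. Prices in the other direction are defined symmetrically. We claim that
$$\rho\ge g(h)/15\qquad\text{whenever }a\le h\le b.\tag{3}$$

By symmetry, consider a bridge from $\gamma^+$ to $\gamma^-$, of length $L=b-a$. We have
$$\rho=\sum_{a\le t<b}w^-(t)-\varphi(a)=\sum_{a\le t<b}w^+(t)-\varphi(b).$$
Since $f_+\le L$ throughout $[a,b]$, both $\varphi(a)$ and $\varphi(b)$ are at most $L/4$. Averaging the two expressions gives $\rho\ge L/4$. Monotonicity of $W^\pm$ also gives
$$\rho\ge W^-(h)-W^+(h)=-\varphi(h)\ge\frac{f_-(h)-f_+(h)-3}{4}.$$
Hence $g(h)\le2L+4\rho+3\le12\rho+3$. If $L\ge1$, then $\rho\ge1$ by integrality, and (3) follows. If $L=0$, the paths meet at $h$, so $g(h)=0$ and (3) holds again.

**Step 2: windows.** Put $\ell=\lfloor\iota/4\rfloor\ge\iota/7$. For $j\le\lfloor H/\ell\rfloor$, define the window $I_j=\{(j-1)\ell+1,\dots,j\ell\}$ and its *weight* $d_j=\min_{h\in I_j}g(h)$. Let $d=\sum_jd_j$.

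For each $j$, take a crossing of length at most $d_j$ that contains a layer of $I_j$. Merge crossings that overlap. This gives a decomposition with blocks of length at most $2\ell$. Hence $\iota\le d+2\ell$, so $d\ge\iota/2$.

**Step 3: the election.** Every arc carries an alternative that nobody approves. In addition, for each sign $\tau\in\{+,-\}$ and each $p\in[16]$, every arc of $\gamma^\tau$ carries a *signed* alternative $(\tau,p)$. Put $\beta=\iota/(120T)\le1/60$. The electorate has two kinds of groups.

- *Party $p$* has share $(1-\beta)/16$. It approves $(\tau,p)$ in round $h$ exactly when $w^\tau(h)=1$.
- *Ally group $(j,\tau)$* has share $\beta d_j/(2d)$. It approves all alternatives of sign $\tau$ in the rounds of $I_j$.

The shares are rational and sum to 1, so a finite electorate realizes them. Selecting $(\tau,p)$ in every round gives party $p$ utility $T$ and every ally of sign $\tau$ utility $\ell$.

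**Step 4: every outcome is blocked.** Fix an outcome, and let $V$ be the sum of the sixteen party utilities. Two consecutive signed rounds $h<h'$ with different signs define a bridge $(h+1,h')$.

A maximal run of signed rounds of sign $\tau$, starting in round $b$ and ending in round $a-1$, contributes at most $W^\tau(a)-W^\tau(b)$ to $V$. Summing over runs shows that $V$ is at most $T$ minus the total price of these bridges.

Call a window *mixed* if both signs are selected in it. Each mixed window $I_j$ contains its own such bridge, of price at least $d_j/15$ by (3). All prices are nonnegative, so
$$V\le T-\frac1{15}\sum_{j\text{ mixed}}d_j .$$
Let $p$ be a party with utility at most $V/16$.

If the mixed windows have weight at least $d/2$, then $V\le T-\iota/60$. Party $p$ alone claims $(1-\beta)T/16=(T-\iota/120)/16$. This exceeds its utility by at least $\iota/1920$.

Otherwise, some sign $\tau$ is absent from windows of total weight at least $d/4$. The corresponding allies have utility 0 and total share at least $\beta/8$. Together with party $p$, they have share at least $(1+\beta)/16$. Let this coalition deviate to $(\tau,p)$ in every round. The party's scaled utility exceeds its current utility by at least $\beta T/16=\iota/1920$. Each ally's exceeds its current utility by at least $\ell/16\ge\iota/112$. ∎

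### C.3 Proof of Corollary 4.3

The EJR upper bound is Theorem 3.1. For the Core, alternate blocks of length $\lceil\sqrt{DH}\rceil$ with crossings of length $D$, truncating at the terminal layer. Lemma 2.3 makes this a decomposition of any two paths. There are at most $\sqrt{H/D}$ crossings, so $\iota(G)\le2\sqrt{DH}+1$. Now apply Theorem 4.2(i).

For the lower bounds, let layers $2,\dots,H$ consist of positions $0,\dots,D$. The first state leads to every position, and the position then changes by at most 1 per round. The recovery time is $\min\{D,H-1\}$, so Theorem 3.1 gives EJR error at least $D/8$.

Now consider the paths that stay at $0$ and at $D$, and a decomposition of cost at most $\iota=\iota(G)$. If $\iota\le H/4$, it has at least $3H/(4\iota)$ nonempty blocks. Consecutive nonempty blocks are separated by a crossing of length at least $D$. Therefore
$$\iota\ge D\Big(\frac{3H}{4\iota}-1\Big)\ge\frac{DH}{2\iota}.$$
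Whether or not $\iota\le H/4$, we obtain $\iota\ge\sqrt{DH}/4$. Apply Theorem 4.2(ii). ∎

## D Omitted proofs for Section 5

We use the following form of Khintchine's inequality (Szarek, 1976). For $b\in\mathbb R^M$ and uniform $v\in\{\pm1\}^M$,
$$\mathbb E\Big|\sum_jb_jv_j\Big|\ge\frac{\|b\|_2}{\sqrt2}\ge\frac{\|b\|_1}{\sqrt{2M}}.\tag{4}$$

### D.1 Proof of Theorem 5.1

**A variance bound.** Fix a reward in $[0,1]$ on an interval of rounds $I=[a,b)$, and follow an optimal deterministic Markov policy. We show that, from any starting state, the total reward has variance at most $2D|I|$. This is a standard total-variance argument.

Let $y_h$ be the optimal value function, with $y_b=0$. Put
$$W_h=y_h(s_h)-\min_sy_h(s)\in[0,D],\qquad G_h=\mathbb E[W_{h+1}\mid s_h].$$
Rewards are nonnegative, so $\min_sy_h(s)\ge\min_sy_{h+1}(s)$. The Bellman equation then gives $W_h\le1+G_h$, and hence $W_h^2-G_h^2\le2D$.

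The total reward minus its mean is the martingale sum $\sum_{h\in I}(W_{h+1}-G_h)$. Since $W_b=0$, its variance is
$$\sum_{h\in I}\mathbb E[W_{h+1}^2-G_h^2]\le\sum_{h\in I}\mathbb E[W_h^2-G_h^2]\le2D|I|.$$

**Upper bound.** Use the groups and measures of Appendix B.2. Discard the groups with share below $\sqrt{D/H}$, whose claims are below $\sqrt{DH}$. There remain $m\le\sqrt{H/D}$ groups, to which we apply Lemma 3.2.

Give each round the color of the last stroke $J$ for which the round lies in $J^\circ$, if there is one. The rounds of color $j$ have $\nu_j$-mass at least $\alpha(S_j)\kappa(S_j)-4$. Each stroke adds at most two maximal runs of rounds of one color, so there are at most $4m$ runs.

In a run $I$ of color $j$, follow a deterministic Markov policy maximizing the expected number of rounds of $I$ approved by all of $S_j$. Act arbitrarily in uncolored rounds. The policy $\sigma_j$ achieves $\nu_j(I)$ in this run. So some starting state has value at least $\nu_j(I)$, and every starting state has value at least $\nu_j(I)-D$.

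Let $Z_j$ be the sum, over runs of color $j$, of this number minus its conditional mean at the start of the run. The summands are martingale differences, so $\sum_j\mathbb EZ_j^2\le2DH$. Every member of $S_j$ receives at least $\alpha(S_j)\kappa(S_j)-4-4mD-|Z_j|$. By (2),
$$\mathbb E\operatorname{ejr}(X)\le4+4\sqrt{DH}+\sqrt{2DH}\le10\sqrt{DH}.$$

**Lower bound.** Use $M=\lfloor H/D\rfloor$ epochs of $D$ rounds, followed by unapproved rounds with a single state. At the start of each epoch, a fair coin selects one of two states, which persists through the epoch. Each state has one alternative, and the only voter approves it in exactly one of the two states.

The recovery time is at most $D$, and $X_1/D$ is binomial with parameters $M$ and $1/2$. By (4),
$$\mathbb E\,(DM/2-X_1)^+\ge\frac D4\sqrt{M/2}\ge\frac{\sqrt{DH}}{8}.\qquad∎$$

### D.2 Proof of Theorem 5.2

Let $N^+$ be the set of voters who can obtain positive expected utility. Only these voters can belong to a coalition witnessing positive Core error, and we assume $N^+\ne\varnothing$. Let $\pi^\star$ maximize $\sum_{i\in N^+}\ln U_i$, and put $u_i=U_i(\pi^\star)$, which is positive on $N^+$. The attainable utilities form a convex polytope. The first-order condition (Fain et al., 2018; Anonymous, 2027, Lemma D.1) gives
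$$\sum_{i\in N^+}\frac{U_i(\sigma)}{u_i}\le n\qquad\text{for every }\sigma.\tag{5}$$

**The policy.** Put $\ell=\lceil D^{2/3}H^{1/3}\rceil$, and divide time into $M=\lceil H/\ell\rceil$ blocks of length at most $\ell$. Let $u_{i,t}$ be voter $i$'s expected utility in block $t$ under $\pi^\star$.

Fix a state $s$ at the start of block $t$ and a probability vector $\lambda$ on voters. For the reward $\sum_i\lambda_ia_i$ restricted to this block, some starting state has value at least $\sum_i\lambda_iu_{i,t}$. So $s$ has value at least $\sum_i\lambda_iu_{i,t}-D$. By the minimax theorem, a single policy from $s$ gives every voter $i$ expected block utility at least $u_{i,t}-D$. We follow such a policy in each block, from the state reached at its start.

**Lower tails.** Let $Y_{i,t}\in[0,\ell]$ be the realized block utility, and put $X'_i=X_i+MD$. Let $0\le\eta\le1/\ell$. Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$ and $Y_{i,t}^2\le\ell Y_{i,t}$, we obtain
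$$\mathbb E[e^{-\eta Y_{i,t}}\mid\text{past}]\le\exp\big(-(\eta-\eta^2\ell/2)u_{i,t}+\eta D\big).$$
Thus $\mathbb Ee^{-\eta X'_i}\le\exp(-\eta u_i+\eta^2\ell u_i/2)$.

For $i\in N^+$, let $\xi_i=(u_i-X'_i)^+\le u_i$. Taking $\eta=t/(\ell u_i)$ for $0<t\le u_i$ gives $\Pr[\xi_i\ge t]\le\exp(-t^2/(2\ell u_i))$. Hence $Z_i=\xi_i^2/(4\ell u_i)$ satisfies $\Pr[Z_i>z]\le e^{-2z}$, and so $\mathbb Ee^{Z_i}\le2$. Define
$$\Lambda=\frac1n\sum_{i\in N^+}e^{Z_i},\qquad\text{so that }\mathbb E\Lambda\le2.$$

**All coalitions at once.** Suppose that $C=\operatorname{core}(X')>0$ is attained by $(S,\sigma)$. Write $\alpha=\alpha(S)$ and $w_i=\alpha U_i(\sigma)$. For $i\in S$, we have $X'_i+C\le w_i\le\alpha H$. This implies $C\le\alpha H$ and $u_i\le\alpha H+\xi_i$, so $Cu_i/(2\alpha H)\le(C+\xi_i)/2$. Therefore
$$w_i-u_i\ \ge\ C-\xi_i\ \ge\ \frac{Cu_i}{2\alpha H}+\frac C2-\frac{3\xi_i}2\ \ge\ \frac{Cu_i}{2\alpha H}-\frac{9\xi_i^2}{8C},$$
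where the last step uses $(2C-3\xi_i)^2\ge0$.

Divide by $u_i$ and average over $S$. By (5), the left side then has average at most 0. By Jensen's inequality, the average of $Z_i$ over $S$ is at most $\ln(\Lambda/\alpha)$. We obtain
$$C^2\le9\ell H\,\alpha\ln(\Lambda/\alpha).$$

The quantity $\alpha\ln(\Lambda/\alpha)$ is at most $\Lambda/e$, and also at most $(\ln\Lambda)^++1/e$. The first bound gives $\mathbb EC\le3\sqrt{2\ell H/e}$. With probability at least $1-\delta$ we have $\Lambda\le2/\delta$, and the second bound then gives $C\le3\sqrt{\ell H\ln(3/\delta)}$.

Finally, $\operatorname{core}(X)\le MD+\operatorname{core}(X')$, where $MD\le2D^{1/3}H^{2/3}$ and $\sqrt{\ell H}\le\sqrt2D^{1/3}H^{2/3}$. Both claims follow. ∎

### D.3 Proof of Theorem 5.3

Set
$$M=\lceil(H/D)^{2/3}\rceil,\qquad\ell=\lfloor H/(17M)\rfloor,\qquad L=M\ell,\qquad\varepsilon=\frac1{4000\sqrt M}.$$
The hypothesis gives $M>1000$, $\ell\ge1$, and $H/34\le L\le H/17$. Thus $\varepsilon L\ge D^{1/3}H^{2/3}/(2\cdot10^5)$. Call a run *good* if $\operatorname{core}(X)<\varepsilon L$. We show that a run is good with probability at most $e^{-M/100}$.

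**The election.** The population $R$ contains three voters of each type $v\in\{\pm1\}^M$. The population $Q$ contains $2^M$ further voters. Thus $\alpha(Q)=1/4$ and $1/n\le\varepsilon$.

The *early phase* has $16L$ rounds, each with one state. For every subset of $R$ of size at most $|R|/32$, there is an alternative approved by exactly that subset.

The *late phase* has $M$ epochs of $\ell$ rounds. Its states are positions $0,\dots,D$, and the endpoints $0$ and $D$ have signs $+1$ and $-1$. At the start of each epoch, the position is redrawn independently and uniformly from the two endpoints.

At every position, unapproved *idle* alternatives allow staying or moving to an adjacent position. At an endpoint with sign $\tau$ in epoch $j$, two further alternatives keep the position unchanged:

- *Serving $Q$* is approved by exactly $Q$.
- *Serving $R$* is approved by exactly the voters of $R$ with $v_j=\tau$.

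Any remaining rounds have one state and no approvals. Unreachable states are deleted.

The recovery time is at most $D$. Within $D$ rounds, either the epoch ends, or we can move to the position that an optimal deterministic policy from the other state would occupy.

Measure utility in units of $L$, and let $\operatorname{avg}$ denote the average over $R$. In expectation, a deviation can obtain in the early phase any vector $z\in[0,16]^R$ with $\operatorname{avg}z\le1/2$. In the late phase, it can give 1 to every voter of $Q$. Alternatively, by always serving $R$, it can give $1/2$ to every voter of $R$.

**Step 1: good runs are nearly equal and waste few rounds.** Fix a good run. Let $q$ and $e$ be the fractions of late rounds that serve $Q$ and that are idle. For $i\in R$, put $y_i=X_i/L+\varepsilon$. No coalition has a deviation whose scaled utilities are at least $y_i$ for its members in $R$ and at least $q+\varepsilon$ for its members in $Q$. We show that
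$$q+e\le0.55,\qquad e\le8\varepsilon,\qquad\operatorname{avg}|y-3/4|\le68\varepsilon.\tag{6}$$

Counting approvals gives
$$\operatorname{avg}y\le1-(q+e)/2+\varepsilon\le2.\tag{7}$$
We use three deviations.

*(a) The poorest voters.* Fewer than $|R|/32$ voters have $y_i\le3/8$. Otherwise, exactly $|R|/32$ of them, with share $3/128$, could take the whole early phase. This would give each of them scaled utility $3/8$.

*(b) Almost all of $R$.* Let $R'=\{i\in R:y_i\le4\}$ contain a fraction $1-b$ of $R$. By (7), $b\le1/2$, so its share $\alpha=3(1-b)/4$ is at least $3/8$. Let it serve $R$ throughout the late phase. Each member then needs $(y_i/\alpha-1/2)^+\le16$ from the early phase. These needs cannot all be met, so $\operatorname{avg}[(y/\alpha-1/2)^+\mathbf 1_{R'}]>1/2$. Equivalently,
$$\operatorname{avg}[\max\{y,\alpha/2\}\mathbf 1_{R'}]>\tfrac38(1-b)(2-b)\ge\tfrac34-\tfrac98b.$$
The voters outside $R'$ contribute at least $4b$ to $\operatorname{avg}y$. Hence $\operatorname{avg}\max\{y,3/8\}\ge3/4$, that is,
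$$\operatorname{avg}(3/4-y)\le\operatorname{avg}(3/8-y)^+.\tag{8}$$
By (a), the right side is at most $3/256$. Together with (7), this gives $q+e\le0.55$.

*(c) The population $Q$ with the poorer voters of $R$.* Since $Q$ alone could take the late phase, $q+\varepsilon>1/4$. Add voters of $R$ to $Q$ in increasing order of $y_i$ until the coalition's share $\alpha$ is at least $q+\varepsilon$. Let $A$ be the added set, and put $f=|A|/|R|$. Then
$$\alpha=\tfrac14+\tfrac34f\le q+2\varepsilon,\qquad0<f<\tfrac12.$$
In particular, $y_i\le4$ on $A$, so $y_i/\alpha\le16$ there.

This coalition can give the late phase to $Q$ and the early phase to $A$. The deviation must fail, so $\operatorname{avg}[y\mathbf 1_A]>\alpha/2$. Put $\Delta=\alpha/2-1/4$. This inequality and (7) give, respectively,
$$\operatorname{avg}[(3/4-y)\mathbf 1_A]<\Delta,\qquad\operatorname{avg}(3/4-y)\ge\Delta+e/2-2\varepsilon.\tag{9}$$

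Subtracting gives $\operatorname{avg}[(y-3/4)\mathbf 1_{R\setminus A}]\le2\varepsilon$. The set $R\setminus A$ contains the largest values of $y$ and at least half of $R$. Thus $t:=\max_{i\in A}y_i\le3/4+4\varepsilon$. By (9),
$$0\le\operatorname{avg}[(3/4-y)^+\mathbf 1_A]\le\Delta+2\varepsilon.\tag{10}$$

It follows that $\Delta\ge-2\varepsilon$, and hence $f\ge1/4$. By (a), the set $A$ contains every voter with $y_i\le3/8$. For $y\ge0$ we have $(3/8-y)^+\le\frac12(3/4-y)^+$. Combining (8), (9), and (10) now gives
$$\Delta+e/2-2\varepsilon\le(\Delta+2\varepsilon)/2 .$$
So $\Delta+e\le6\varepsilon$, which implies $\Delta\le6\varepsilon$ and $e\le8\varepsilon$.

By (9), $f(3/4-t)\le6\varepsilon$. Every voter outside $A$ therefore has $y_i\ge t\ge3/4-24\varepsilon$. With (10), this gives $\operatorname{avg}(3/4-y)^+\le32\varepsilon$. Also $\operatorname{avg}(y-3/4)\le4\varepsilon$, by (9). The identity $|w|=2(-w)^++w$ completes the proof of (6).

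**Step 2: two independent continuations are rarely both good.** Fix a policy and condition on its early-phase history. Run the late phase twice, independently, and use primes for the second run.

Let $b_j$ be the number of rounds of epoch $j$ that serve $R$ with sign $+1$, minus the number that do so with sign $-1$. For a voter $i$ of type $v$,
$$X_i-X'_i=K+\tfrac12\sum_j(b_j-b'_j)v_j,$$
where $K$ does not depend on the voter. Adding a constant cannot reduce the mean absolute value of a symmetric random variable. If both runs are good, (4) and (6) therefore give
$$\|b-b'\|_1\le2\sqrt{2M}\cdot136\,\varepsilon L<L/10.\tag{11}$$

Call an epoch *crossed* if it serves $R$ at the endpoint opposite to its starting endpoint. A crossed epoch contains at least $D$ idle rounds. By (6) and $M^{3/2}\ge H/D$, a good run has at most $8\varepsilon L\le DM/500$ idle rounds. Its crossed epochs therefore contain at most $L/500$ rounds in total.

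Fix a good first run. It serves $R$ in at least $0.45L$ rounds. In an uncrossed epoch, $|b_j|$ equals the number of such rounds. Hence $\|b\|_1\ge0.44L$.

Let $\tau'_j$ be the starting signs of the second run. They are independent and uniform, and $|b_j|\le\ell$. By Hoeffding's inequality,
$$\sum_j|b_j|\,\mathbf 1[\tau'_jb_j<0]\ge0.11L$$
except with probability $\exp(-2(0.11)^2M)\le e^{-M/50}$.

If $\tau'_jb_j<0$ and epoch $j$ is uncrossed in the second run, then $|b_j-b'_j|\ge|b_j|$. So if the displayed inequality holds and the second run is good, then $\|b-b'\|_1\ge0.11L-L/500>L/10$. This contradicts (11).

Both runs are therefore good with conditional probability at most $e^{-M/50}$. They are conditionally independent and identically distributed, so each is good with conditional probability at most $e^{-M/100}$. Averaging over the early phase proves the theorem. ∎
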